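# The cost in bits of on-line and off-line smoothing for change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a change-point among $n$ Gaussian signals with Sobolev means, when each signal stays at its own station and only a limited number of bits can be published. For a known class of means, a gap below the noise level and a fixed confidence level, we find up to constants the number of bits that a given accuracy requires. Let $T$ be the truncation level, assumed to exceed a constant, and let $\Psi$ be the unconstrained rate. A method that visits the signals once, in their natural order, needs of order $nT$ bits to reach $\Psi$. When the gap is polynomially small and the dimension is large, an unrestricted method needs of order $nT\Psi\ln n$ bits.

We then study methods that make a fixed number of passes over the signals. In the slow regime of estimation, we find the exact order of their cost, and two passes turn out to be no better than one.

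## 1 Introduction

### 1.1 Smoothing signal by signal

Suppose that $n$ stations each record a long noisy signal, and that the mean signal changes once along the line of stations. Fischer and Picard (2018) estimate the change-point by applying $k$-means to the first $T$ coordinates of each signal. Under a Sobolev condition they obtain, up to a logarithm, a rate $\Psi$ which is minimax for $T$-dimensional signals (Korostelev and Lepski, 2008).

They also ask whether smoothing can be done *on-line*, station by station, as efficiently as *off-line*, with the help of all the signals. Their Remark 4 suggests that the on-line approach loses a power of $n$. That remark concerns the truncation level which the usual adaptive rules would select from a single signal. It cannot hold for all on-line methods as it stands, because leaving each signal untouched is one of them. A lower bound must take the size of the reduced data into account. Since one real number can encode a whole signal, we measure this size in bits.

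We address three questions.

1. Can the truncated signals be compressed further on-line without damaging the rate?
2. How much can be saved off-line?
3. Is one preliminary pass over the data, as in a preprocessing step, enough to obtain this saving?

Without communication constraints, optimal rates for change-point problems have been studied by Wang and Samworth (2018), Liu, Gao and Samworth (2021), Verzelen et al. (2023) and Pilliat et al. (2023). Under such constraints, Braverman et al. (2016) and Barnes et al. (2020) treat the estimation of a common mean.

The closest results concern the detection of a common mean from simultaneous messages: see Acharya et al. (2020), Szabó et al. (2023) and Canonne and Nimitt (2026). In the slow regime, our quantity $B_\star$ below is the total budget that appears there. These works involve no location parameter. In decentralized quickest detection (Veeravalli, 2001), every sensor sees the whole time axis, which is a different division of the data. Adaptive sampling is known to accelerate the location of a scalar change (Lan et al., 2009; see also Graf and Thuot, 2026). We know of no earlier bounds on the communication needed to locate a change in an unknown direction.

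### 1.2 Main results and organization of the paper

All our results assume a known class of means, a gap of at most a tenth of the noise level, a truncation level above a constant, and confidence $3/4$. The target accuracy $r$ lies between a multiple of $\Psi$ and a small constant. Put $B_\star=nT\Psi$.

Section 2 introduces the model and shows that accuracy $r$ costs of order $B_\star/r$ bits on-line.

Section 3 gives the exact order of the off-line cost, which is at most a multiple of $B_\star\ln(1/r)$. In the slow regime, it also shows that a fixed number $p\ge2$ of passes costs of order $B_\star r^{-1/(p-1)}$ bits. In the fast regime, our two bounds for $p$ passes do not match.

Section 4 spells out the exponents for polynomially small gaps. The proofs are in Section 5. The lower bounds combine an inequality of Hadar et al. (2019) with the entropy power and logarithmic Sobolev inequalities. These tools are stated in Section 6.

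## 2 Change-point model and on-line smoothing

### 2.1 The model

Station $i\in\{1,\dots,n\}$ observes
$$Y_i=\theta_i+\eta_i\in\mathbb R^d,\qquad \eta_i\ \text{i.i.d. }\mathcal N(0,\sigma^2I_d),$$
where $\theta_i=\theta^-$ for $i\le k$ and $\theta_i=\theta^+$ for $i>k$. The change-point is $\tau=k/n$. The parameter class is defined by three conditions.

**Condition [Edge-out].** We have $\varepsilon\le\tau\le1-\varepsilon$, where $0<\varepsilon<1/2$. Such integers $k$ are called *admissible*.

**Condition [$\Theta(s,L)$].** For every $J\ge1$, $\sum_{j\ge J}(\theta_j^\pm)^2\le L^2J^{-2s}$.

**Condition [Gap].** We have $\|\theta^+-\theta^-\|\ge\Delta$.

Define
$$T=d\wedge\Big\lceil\Big(\frac{8L^2}{\Delta^2}\Big)^{\frac1{2s}}\Big\rceil,\qquad 
\Psi=\frac{\sigma^2}{n\Delta^2}\Big(1\vee\frac{\sigma^2T}{n\Delta^2}\Big),$$
$$B_\star=nT\Psi,\qquad r_\star=1\wedge\frac{\sigma^2T}{n\Delta^2}.$$
The squared norm of the jump beyond coordinate $T$ is at most $\Delta^2/2$. The regime is called *slow* if $r_\star=1$ and *fast* otherwise.

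The letters $c,C$ and the symbol $\asymp$ refer to positive constants depending only on $s$, $L/\sigma$ and $\varepsilon$. For suitable constants $T_0,c_0,C_0$ of this kind, we work under the following condition.

**Condition [Range].** We have $\Delta\le\sigma/10$, $T\ge T_0$ and $C_0\Psi\le r\le c_0$.

### 2.2 Protocols

The stations write bits on a common board. Formally, a *protocol with $B$ bits* is a binary tree of depth at most $B$. Each internal node names a station and a measurable $\{0,1\}$-valued function of its signal, whose value selects the next node. Each leaf carries an estimate $\hat\tau$. The tree may be drawn at random, independently of the data.

A protocol makes *$p$ passes* if, along every path, the index of the writing station decreases at most $p-1$ times. It is *on-line* if $p=1$. An on-line station may thus use everything written before it, and the budget may be shared unevenly and adaptively.

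A protocol has *accuracy $r$* if $P(|\hat\tau-\tau|\le r)\ge3/4$ throughout the parameter class. Let $B_p(r)$ be the least number of bits of a $p$-pass protocol with accuracy $r$. Let $B_\infty(r)$ be the same quantity with no restriction on passes.

### 2.3 The cost of on-line smoothing

**Theorem 1.** *Under condition [Range],*
$$B_1(r)\asymp\frac{B_\star}{r}.$$
*The upper bound is attained by a protocol in which no station reads the board.*

**Remark 1.**

1. For $r=C_0\Psi$, the cost is of order $nT$. Thus no on-line transformation, linear or not, improves on the size of the truncated signals by more than a constant factor. The accuracy $r\asymp\Psi\ln n$ of Fischer and Picard, when it satisfies [Range], requires of order $nT/\ln n$ bits.
2. Our protocols may depend on $\sigma,s,L,\Delta,\varepsilon$ and $r$. The lower bounds therefore cover adaptive methods, but we make no claim of adaptation for the upper bounds.
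3. The ratio $L/\sigma$ enters the constants only through the coding of real numbers in the upper bounds.

## 3 Off-line smoothing

### 3.1 Unrestricted protocols

Write $\ln_+x=0\vee\ln x$.

**Theorem 2.** *Under condition [Range],*
$$B_\infty(r)\asymp B_\star\Big(\ln_+\frac{r_\star}{r}+\sqrt{\ln\frac1r}+\frac1T\ln\frac1r\Big).$$

**Remark 2.**

1. In the slow regime the first term dominates, and $B_\infty(r)\asymp B_\star\ln(1/r)$. The best error is then exponentially small in $B/B_\star$ off-line, against $B_\star/B$ on-line, until it reaches the order of $\Psi$.
2. If $r\ge r_\star$ and $T^2\ge\ln(1/r)$, the cost is of order $B_\star\sqrt{\ln(1/r)}$. It grows more slowly than the number of binary digits of $\tau$ that are recovered. The reason is that bits spent on the direction of the jump make all later comparisons cheaper.
3. Below $r_\star$, our protocol does not project the signals on an estimated jump. Instead, a few stations near the presumed change-point publish their signals, and distant stations project their own signals on these.

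### 3.2 A bounded number of passes

A preprocessing of all the signals, followed by the smoothing of each one, has the form of a two-pass protocol.

**Theorem 3.** *Under condition [Range], for every $p\ge2$,*
$$\frac c{p^4}\,B_\star\Big(\frac{r_\star}r\Big)^{\frac1{p-1}}\le B_p(r)\le Cp\ln(2p)\,B_\star\Big(\frac1r\Big)^{\frac1{p-1}}.$$
*In particular, in the slow regime, $B_p(r)$ is of order $B_\star r^{-1/(p-1)}$ for each fixed $p$, and $B_2(r)\asymp B_1(r)$.*

**Remark 3.** The exponent is $1/(p-1)$, and not $1/p$, because all passes run in the same direction. If $\theta^+=0$, only the stations before the change know anything about the jump. They cannot react to what the stations after them write in the last pass.

## 4 Illustration

Take $\sigma=L=1$, $\Delta^2=n^{-\beta}$ with $0<\beta<4s/(4s+1)$, and $d\ge n^{\beta/(2s)}$. Then $T\asymp n^{\beta/(2s)}$, and [Range] holds for $r=C_0\Psi$ when $n$ is large. The theorems give the following orders, with constants that may also depend on $\beta$ and $p$.

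| | $\beta<\frac{2s}{2s+1}$ | $\beta\ge\frac{2s}{2s+1}$ |
|---|---|---|
| Rate $\Psi$ | $n^{\beta-1}$ | $n^{\beta(4s+1)/(2s)-2}$ |
| Bits, on-line | $nT$ | $nT$ |
| Bits, $p\ge2$ passes | at least $n^\beta T^{p/(p-1)}$ | $nT\Psi^{(p-2)/(p-1)}$ |
| Bits, off-line | $n^\beta T\ln n$ | $nT\Psi\ln n$ |

The on-line cost exceeds the off-line cost by a factor of order $1/(\Psi\ln n)$, which is a power of $n$ up to the logarithm. By Theorem 3, reaching the off-line cost requires at least a multiple of $\ln n/\ln\ln n$ passes.

The value $\beta=2s/(2s+1)$ is the separation in Corollary 1 of Fischer and Picard. There, the number of bits per station is of order $n^{1/(2s+1)}$ with one or two passes, and of order $\ln n$ off-line.

## 5 Proofs

By rescaling, we take $\sigma=1$. We write $\ell=\ln(1/r)$. Since $n\Psi\ge100$, the numbers $rn$, $n$, $\ell$ and $T$ can be made as large as needed through the constants in [Range]. We may also assume $\Delta\le L$.

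### 5.1 Priors and an information inequality

Put
$$D=\Big\lfloor\frac{T}{2\cdot32^{1/(2s)}}\Big\rfloor,\quad a^2=\frac{2\Delta^2}D,\quad w(m)=\frac{ma^2}{1+ma^2},\quad \bar H=n\wedge a^{-2},\quad \bar B=\frac1{a^4\bar H}.$$
Then $\bar B\asymp B_\star$, $\bar H\asymp nr_\star$ and $\bar H=n\wedge\bar B$. Moreover,
$$a^2w(m)\le ma^4\wedge\bar B^{-1}\qquad(m\le n).\tag{1}$$

A *configuration* is a family of disjoint sets of stations, called *groups*. Each group receives its own mean, independently, with $\mathcal N(0,a^2I_D)$ law on the first $D$ coordinates and zero on the others. Stations in no group have mean zero. We identify a configuration with the resulting law of the signals. We use three priors:
$$P_k^-=\{[1,k]\},\qquad P_k^+=\{(k,n]\},\qquad P_k^\pm=\{[1,k],(k,n]\}.$$
We have $4\Delta^2D^{2s}\le L^2$, and $\chi_D^2/D\in[1/2,2]$ with probability close to one. Hence, under each prior, conditions [$\Theta(s,L)$] and [Gap] hold with probability at least $0.99$.

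The coordinates beyond $D$ are always pure noise, so we absorb them into the random tree. The *transcript* $\Pi$ consists of the tree and the leaf reached. We write $\mathrm{TV}_\Pi$ and $\mathrm{KL}_\Pi$ for the total variation distance and the Kullback divergence between laws of $\Pi$.

Let $h=\lfloor2rn\rfloor+1$, and let $P_k$ be one of the three priors. A protocol with accuracy $r$ succeeds under $P_k$ with probability at least $0.74$. Therefore
$$\mathrm{TV}_\Pi(P_k,P_{k+h})\ge0.48\tag{2}$$
for admissible $k$ and $k+h$. By Fano's inequality, for $N\ge20$ admissible positions spaced by $h$ and any law $Q$,
$$\max_k\mathrm{KL}_\Pi(P_k,Q)\ge\tfrac12\ln N.\tag{3}$$
We fix an interval $[k_0,k_0+H]$ of admissible integers with $c\bar H\le H\le\bar H$.

**Proposition 1.** *Let $P$ be a configuration, and let $b(V)$ be the expected number of bits written by a set $V$ under $P$. If $V$ is a subset of a group $G$, put $V'=G\setminus V$ and*
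$$J_V=a^2\big[w(|V'|)\,b(V)+w(|V|)\,b(V')\big].$$

*(i) If $Q$ is obtained by splitting $G$ into $V$ and $V'$, the divergence of the law of $(\Pi,Y_{V^c})$ under $P$ from its law under $Q$ is at most $J_V$.*

*(ii) If $Q$ is obtained by splitting some groups into any number of parts, then $\mathrm{KL}_\Pi(P,Q)\le\sum_VJ_V$, where the sum runs over these parts.*

*Proof.* It suffices to treat a fixed tree and then integrate. We denote Shannon and differential entropy by $\mathcal H$.

*Step 1: reduction to two parties.* For each leaf $\pi$, the event $\{\Pi=\pi\}$ is a rectangle $\bigcap_i\{Y_i\in A_i(\pi)\}$. Set
$$q_V(\pi)=P\big(Y_i\in A_i(\pi)\text{ for all }i\in V\big),\qquad j_V=E\ln\frac1{q_V(\Pi)}-\mathcal H(\Pi\mid Y_{V^c}).$$
In (i), $Y_V$ and $Y_{V^c}$ are independent under $Q$ and have the same marginals as under $P$. So the divergence in (i) equals $j_V$. For the same reason, $j_V=0$ if $Y_V$ is independent of $Y_{V^c}$ under $P$.

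By the chain rule, $\mathcal H(\Pi)$ is the sum over nodes $u$ of $P(u)\mathcal H(\text{bit at }u\mid u)$. Given $Y_{V^c}$, the bits written outside $V$ are determined by the node. Thus $\mathcal H(\Pi\mid Y_{V^c})$ is at most the part of this sum that comes from the nodes of $V$. It follows that
$$\mathcal H(\Pi\mid Y_{V^c})\le b(V),\qquad \sum_V\mathcal H(\Pi\mid Y_{V^c})\le\mathcal H(\Pi)\tag{4}$$
for any partition of the stations.

In (ii), complete the parts into a partition by adding the unsplit groups and the set of stations with mean zero. Then $Q(\Pi=\pi)=\prod_Vq_V(\pi)$, and (4) gives $\mathrm{KL}_\Pi(P,Q)\le\sum_Vj_V$. It remains to show that $j_V\le J_V$ when $V$ and $V'$ are nonempty.

*Step 2: passing to sums.* Given $\Pi=\pi$, the vector $Y_V$ lies in a set of probability $q_V(\pi)$. Hence $E\ln(1/q_V(\Pi))\le I(Y_V;\Pi)$, and
$$j_V\le I(Y_V;\Pi)-I(Y_V;\Pi\mid Y_{V^c})=I(Y_V;Y_{V^c})-I(Y_V;Y_{V^c}\mid\Pi).$$

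Let $S$ and $S'$ be the sums of the signals over $V$ and $V'$. The pair $(S,S')$ consists of $D$ independent Gaussian pairs with squared correlation $\rho^2=w(|V|)w(|V'|)$.

The deviations of the signals from their average within $V$ are independent of $(S,Y_{V^c})$. The deviations within $V'$ and the signals outside $G$ are jointly independent of $(S',Y_V)$. Consequently $I(Y_V;Y_{V^c})=I(S;S')$. It also follows that $\Pi$ is the transcript of a two-party protocol with inputs $S,S'$ and private randomness. Inequality (A1) now gives
$$j_V\le I(S;S')-I(S;S'\mid\Pi)\le\rho^2I(S,S';\Pi).\tag{5}$$

*Step 3: information on the sums.* Let $\mu$ be the mean of $G$, let $\mu'$ collect the other means, and put $\boldsymbol\mu=(\mu,\mu')$. Given $(\boldsymbol\mu,\Pi)$, the noises $\eta_i$ remain independent, because we condition on a rectangle. Since $\mu'$ is independent of $(\mu,S,S')$,
$$I(S,S';\Pi)\le I(\mu;\Pi\mid\mu')+I(S;\Pi\mid\boldsymbol\mu)+I(S';\Pi\mid\boldsymbol\mu).$$
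Put $I_i=I(\eta_i;\Pi\mid\boldsymbol\mu)$. Conditioning further on the other noises, which are independent of $\eta_i$, and using (4), we get $I_i\le b(\{i\})$.

The variable $|V|^{-1/2}\sum_{i\in V}\eta_i$ has the same law as each $\eta_i$. Applying (A2) conditionally on $(\boldsymbol\mu,\Pi)$ yields
$$I(S;\Pi\mid\boldsymbol\mu)\le\frac1{|V|}\sum_{i\in V}I_i\le\frac{b(V)}{|V|},$$
and likewise for $S'$.

Next, let $f_\pi=P(\Pi=\pi\mid\boldsymbol\mu)$ and $g_i=E[\eta_i\mid\boldsymbol\mu,\Pi]$. The score $\nabla_\mu\ln f_\pi$ equals $\sum_{i\in G}g_i$ on $\{\Pi=\pi\}$. By conditional independence, $E\langle g_i,g_j\rangle=E\langle\eta_i,\eta_j\rangle=0$ for $i\ne j$. By (A4), $E\|g_i\|^2\le2I_i$. Applying (A3) to each $f_\pi$ and summing over $\pi$, we obtain
$$I(\mu;\Pi\mid\mu')\le\frac{a^2}2E\Big\|\sum_{i\in G}g_i\Big\|^2\le a^2\big(b(V)+b(V')\big).$$
This last computation follows the Fisher information approach of Barnes et al. (2020).

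Inserting these bounds in (5) gives
$$j_V\le w(|V|)w(|V'|)\Big[\Big(a^2+\frac1{|V|}\Big)b(V)+\Big(a^2+\frac1{|V'|}\Big)b(V')\Big].$$
The right-hand side is $J_V$, because $w(m)(a^2+1/m)=a^2$. ∎

**Lemma 1.** *Let $W$ be a group of $P$ which never writes more than $M$ bits, and put $g=|W|\wedge M$. Let $P'$ be obtained by splitting $W$ into singletons, and $P''$ by giving its stations mean zero. Then*
$$\mathrm{KL}_\Pi(P,P')\le2a^4gM,\qquad \mathrm{TV}_\Pi(P,P'')\le a^2\sqrt{gM}+\tfrac12a\Delta\sqrt g.$$
*If several groups are split into singletons at once, the divergence is at most the sum of the corresponding bounds.*

*Proof.* At most $g$ stations of $W$ write along any path. Rename them, in order of first appearance, as the first stations of $W$. The three laws are invariant under permutations of $W$, so the probability of each leaf is unchanged. We may therefore assume $|W|\le g$.

Proposition 1(ii) and (1) bound the first divergence by $\sum_{i\in W}\big(ga^4b(\{i\})+a^4M\big)\le2a^4gM$. The same argument applies to several groups at once. Finally,
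$$\mathrm{KL}_\Pi(P',P'')\le\tfrac12gD\big(a^2-\ln(1+a^2)\big)\le\tfrac12ga^2\Delta^2.$$
We conclude by Pinsker's inequality and the triangle inequality. ∎

We will often interrupt a protocol, that is, prune its tree. Let $\tilde\Pi$ be the new transcript and $E$ the event that an interruption occurs. Splitting any event according to $E$ shows that
$$\mathrm{TV}_\Pi(P,Q)\le P(E)+\mathrm{TV}_{\tilde\Pi}(P,Q).\tag{6}$$

### 5.2 Proof of the lower bound in Theorem 1

Consider an on-line protocol with $B$ bits and accuracy $r$. Take $N\ge c/r$ disjoint intervals of length $h$ with admissible endpoints.

The number of bits written by such an interval $(k,k']$ depends only on $Y_1,\dots,Y_{k'}$. Under $P_{k'}^+$ these signals are pure noise, so this number has the same law as when all means are zero. Hence one of the intervals, say $W=(k,k']$, writes on average at most $B/N$ bits under $P_{k'}^+$.

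Put $M=\bar B/100$, and interrupt the protocol when $W$ is about to exceed $M$ bits. Under $P_{k'}^+$, this has probability at most $B/(NM)$. Let $A=(k',n]$, and let $P$ be the configuration $\{W,A\}$.

Let $\Pi_0$ be the part of the interrupted protocol that precedes the first bit of $A$. The pair $(\Pi_0,Y_A)$ determines $\tilde\Pi$. Apply Proposition 1(i) to $\Pi_0$ with $V=W$, noting that $b(A)=0$ there. This gives
$$\mathrm{KL}_{\tilde\Pi}(P_k^+,P)\le M/\bar B=0.01,$$
so the corresponding total variation distance is at most $0.08$.

In Lemma 1 we have $g\le n\wedge\bar B=\bar H$. Hence
$$\mathrm{TV}_{\tilde\Pi}(P,P_{k'}^+)\le0.1+\Delta/2\le0.15.$$
By (2) and (6), $0.48\le B/(NM)+0.23$. Thus $B\ge NM/4\ge cB_\star/r$. ∎

### 5.3 Proof of the lower bound in Theorem 2

*The first term.* Let $Q$ be the configuration formed by $[1,k_0]$, $(k_0+H,n]$ and the singletons of $(k_0,k_0+H]$. For every $k\in[k_0,k_0+H]$, it is obtained by splitting the groups of $P_k^\pm$.

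In Proposition 1(ii), the two large parts together contribute at most $(Ha^4+1/\bar B)B$. The singletons contribute at most the same amount. Since $Ha^4\le1/\bar B$,
$$\mathrm{KL}_\Pi(P_k^\pm,Q)\le4B/\bar B.$$
The interval contains at least $cr_\star/r$ positions spaced by $h$. By (3), $B\ge cB_\star\ln(r_\star/r)$ as soon as $r_\star/r$ exceeds a constant.

In the slow regime this completes the proof, since $r_\star=1$ and the first term dominates. From now on, consider the fast regime, where $B_\star=T/\Delta^2\asymp a^{-2}$. We use $N\ge c/r$ positions spread over the whole admissible range, so that $\ln N\ge\ell/2$.

*The second term.* Let $Q$ be the configuration of all singletons. Lemma 1 gives $\mathrm{KL}_\Pi(P_k^\pm,Q)\le4a^4B^2$. By (3), $B\ge cB_\star\sqrt\ell$. This also covers the first term when $r_\star/r$ is bounded.

*The third term.* Fix $\theta^-=0$ and $\theta^+=(\Delta,0,\dots,0)$, and let $Q$ be the law of pure noise. The renaming used in Lemma 1 leaves at most $B$ active stations after the change. So the divergence of the transcript from its law under $Q$ is at most $B\Delta^2/2$. Fano's inequality gives $B\ge c\ell/\Delta^2=cB_\star\ell/T$. ∎

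### 5.4 Proof of the lower bound in Theorem 3

The argument is a form of round elimination (Miltersen et al., 1998). Write $P_k=P_k^-$, and set
$$q=p-1,\quad K=100p^2,\quad x=1\vee\frac B{\bar B},\quad N=\lceil K^2x\rceil,\quad M=\frac{\bar B}K.$$

**Lemma 2.** *Let $W=(k,k']$ with $k\ge1$ and $|W|\le\bar H/N$. Consider a protocol with at most $B$ bits, and an initial part $\Pi_0$ of it after which $[1,k]$ never writes. Then*
$$\mathrm{TV}_\Pi(P_k,P_{k'})\le P_{k'}(W\text{ writes more than }M\text{ bits in }\Pi_0)+3/\sqrt K.$$

*Proof.* By (6), we may interrupt the protocol so that $W$ writes at most $M$ bits in $\Pi_0$. Let $A=[1,k]$ and $P=\{A,W\}$. Note that $a^4|W|B\le B/(N\bar B)\le K^{-2}$.

The pair $(\Pi_0,Y_{A^c})$ determines $\Pi$. Proposition 1(i), applied to $\Pi_0$ with $V=A$, gives
$$\mathrm{KL}_\Pi(P_{k'},P)\le a^4|W|B+M/\bar B\le2/K.$$
Lemma 1, used with the bound $B$ on the bits of $W$, gives $\mathrm{TV}_\Pi(P,P_k)\le2/K$. Pinsker's inequality finishes the proof. ∎

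Take a $p$-pass protocol with $B$ bits and accuracy $r$. Suppose, for a contradiction, that $hN^q\le H$. We construct nested intervals $W_j=(l_j,k_j]$ of length $hN^{q-j}$, for $0\le j\le q$, starting from $W_0=(k_0,k_0+hN^q]$. For the rest of this proof, $k_j$ denotes the right endpoint of $W_j$, including for $j=0$.

Let $E_j$ be the event that $W_j$ writes more than $M$ bits during the first $j$ passes. Put $\alpha_j=P_{k_j}(E_j)$, so that $\alpha_0=0$.

Given $W_j$, cut it into $N$ equal intervals. Let $W_{j+1}$ be one of them which writes on average at most $B/N\le M/K$ bits under $P_{k_j}$. Then $P_{k_j}(E_{j+1})\le1/K$.

Stop the protocol when it goes beyond station $k_{j+1}$ of pass $j+1$. The stopped transcript determines $E_{j+1}$. In it, the set $(k_{j+1},k_j]$ writes only during the first $j$ passes.

- If $j=0$, or if this set is empty, the stopped transcript has the same law under $P_{k_j}$ and $P_{k_{j+1}}$.
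- Otherwise, the set has at most $|W_1|\le\bar H/N$ elements. Lemma 2, with $\Pi_0$ the whole stopped protocol, bounds the distance between the two laws by $\alpha_j+3/\sqrt K$.

In both cases, $\alpha_{j+1}\le\alpha_j+4/\sqrt K$.

Finally, let $\Pi_0$ be the protocol stopped when it goes beyond station $l_q$ of pass $p$. After $\Pi_0$, the set $[1,l_q]$ never writes. Within $\Pi_0$, the interval $W_q$ writes only during the first $q$ passes. Lemma 2 gives
$$\mathrm{TV}_\Pi(P_{l_q},P_{k_q})\le\alpha_q+3/\sqrt K\le4p/\sqrt K=0.4,$$
which contradicts (2).

Therefore $N^q>H/h\ge cr_\star/r$, and so $x\ge cp^{-4}(r_\star/r)^{1/q}$. Section 5.3 shows that $B\ge c\bar B$, whence $B\ge cx\bar B$. ∎

### 5.5 Proof of the upper bounds

The letters $h$, $g$, $N$ and $K$ are given new meanings in this subsection. Each protocol is stopped when it reaches 20 times our bound on its expected length. This adds at most $0.05$ to the probability of error.

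#### Labelling a block of stations

A station sends a real number $y$ as the integer $\lfloor y+\zeta\rfloor$, where $\zeta$ is a fresh uniform variable on $[0,1]$. This rounding is unbiased and has variance at most $1/4$. A signed unary code uses at most $|y|+3$ bits.

Let $K$ be a large constant, and put $n'=\lfloor\varepsilon n/8\rfloor\wedge\lceil KB_\star\rceil$. Choose integers $h$ and $m$ with
$$h\le n',\qquad m\le T,\qquad hm\ge KB_\star.\tag{7}$$
Draw a common uniform rotation of $\mathbb R^T$, as in Szabó et al. (2023). Let $X_i$ consist of the first $m$ coordinates of the rotated truncated signal.

We use stations of one parity only, so that two independent runs are available. Among the first $\varepsilon n$ stations, select a set $A^-$ of size $n'$, followed by a set $W^-$ of size $h$. Among the last $\varepsilon n$, select $W^+$ of size $h$, followed by $A^+$ of size $n'$.

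A *block* is a set $W$ of $h$ stations in $(\varepsilon n,(1-\varepsilon)n]$. With bars denoting averages, put
$$U=\bar X_{A^+}-\bar X_{A^-},\qquad Z=\bar X_W-\tfrac12(\bar X_{W^-}+\bar X_{W^+}).$$
The *label* of $W$ is the sign of a version of $\langle U,Z\rangle$, computed by one of three schemes.

- **Scheme I.** All five sets send their rounded vectors $X_i$.
- **Scheme II.** The sets $A^\pm$ send their rounded vectors, which defines $U$. Then the stations of $W$ and $W^\pm$ send $\langle X_i,U\rangle/\|U\|$, rounded.
- **Scheme III.** The sets $W$ and $W^\pm$ send their rounded vectors, which defines $Z$. Then the stations of $A^\pm$ send $\langle X_i,Z\rangle/\|Z\|$, rounded.

We set $0/0=0$. The counts of numbers sent are as follows.

| Scheme | Set-up, once | Per block |
|---|---|---|
| I | $2(n'+h)m$ | $hm$ |
| II | $2n'm+2h$ | $h$ |
| III | $2hm$ | $hm+2n'$ |

Let $\mathcal S$ comprise the rotation, the signals of $A^\pm$ and $W^\pm$, and the set-up messages. Given $\mathcal S$, disjoint blocks have independent labels.

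**Lemma 3.** *Assume (7), with $K$ large enough. With probability at least $0.99$, every block lying on one side of the change has a wrong label with conditional probability at most $0.01$, given $\mathcal S$.*

*Moreover, suppose that at most $J$ blocks are labelled. They may be chosen, on the basis of earlier labels, from a disjoint family in which at most one block straddles the change. Then the expected number of bits is at most $C$ times the set-up count plus $CJ$ times the count per block.*

*Proof.* Let $\delta\in\mathbb R^m$ be the jump in the mean of $X_i$, and put $\lambda=\|\delta\|^2$. The ratio of $\lambda$ to the squared norm of the truncated jump is distributed as $\sum_{j\le m}\xi_j^2/\sum_{j\le T}\xi_j^2$, with $\xi_j$ i.i.d. standard Gaussian. So $\lambda\ge cm\Delta^2/T$ with probability at least $0.999$. Fix such a rotation.

Whether rounded or not, $U$ and $Z$ are independent. Their means are $\delta$ and $\pm\delta/2$, the sign being the true label. Their covariances are at most $3I_m/n'$ and $2I_m/h$.

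In Schemes II and III, the second rounding adds to $\langle U,Z\rangle$ a conditionally centered error. Its variance is at most $E\|U\|^2/h$ in Scheme II and $E\|Z\|^2/n'$ in Scheme III. Since $h\le n'$, the statistic has in all cases mean $\pm\lambda/2$ and variance at most $C(\lambda/h+m/(hn'))$.

By Chebyshev's inequality, the label is wrong with probability at most
$$C\Big(\frac T{hm\Delta^2}+\frac{T^2}{hmn'\Delta^4}\Big)\le\frac CK.$$
Here we used $B_\star\ge T/\Delta^2$ and $n'B_\star\ge cT^2/\Delta^4$. Take $K$ so that this bound is at most $10^{-5}$. Given $\mathcal S$, all blocks on the same side have the same error probability. Markov's inequality, applied once for each side, proves the first claim.

For a fixed block, every number sent has the form $\langle Y_i,v\rangle$, with $\|v\|\le1$ and $v$ independent of $Y_i$. As $\|\theta^\pm\|\le L$, it costs at most $L+4$ bits on average.

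Given $\mathcal S$, the decision to label a block is independent of that block's signals and roundings. The conditional expected cost of a block takes at most three values: one for each side, and one for the straddling block. Bounding it by the sum of these three values proves the second claim. ∎

#### Searching among the labels

Suppose that $k$ is known to lie in an admissible interval $[u,u']$, and let $g\ge2h$. Form the $N=\lfloor(u'-u)/g\rfloor$ cells $(u+(j-1)g,u+jg]$, and choose a block in each.

Put $j^*=\lfloor(k-u)/g\rfloor$. The true label is $-$ for $j\le j^*$ and $+$ for $j\ge j^*+2$. An estimate $\hat j$ of $j^*$ yields the estimate $u+\hat jg$ of $k$, with error at most $(|\hat j-j^*|+1)g$.

**Lemma 4.** *Suppose that the labels are independent and that each one, except the label $j^*+1$, is wrong with probability at most $0.01$. Let $F(j)$ be the number of labels $+$ up to $j$, plus the number of labels $-$ after $j$.*

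*(a) With probability at least $1-Ce^{-cv}$, for every interval containing $j^*$, all minimizers of $F$ on that interval are within $v$ of $j^*$. Let $v_0$ be a constant for which this probability is at least $0.99$.*

*(b) A randomized procedure reading at most $C\ln(2+N)$ labels finds $j^*$ within $v_0$, with probability at least $0.97$.*

*Proof.* (a) The inequality $F(j)\le F(j^*)$ requires at least $|j-j^*|/2-1$ wrong labels between $j$ and $j^*$. Apply Hoeffding's inequality and sum over $|j-j^*|>v$. Note that minimizing $F$ on an interval uses only the labels in that interval.

(b) Let $t=\lceil C\ln(2+N)\rceil$. Take as separators the points of $[0,N-t]$ that belong to a uniformly shifted grid of step $200t$. To compare $j^*$ with a separator $z$, read an unused label among $z+1,\dots,z+t$.

With probability at least $0.995$, no separator satisfies $z\le j^*<z+t$. In that case, each of up to $t$ comparisons is wrong with conditional probability at most $0.01$.

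We now use the noisy binary search of Feige et al. (1994), which we recall. Build a balanced search tree on the gaps between separators, and hang an infinite chain from each leaf. At each step, compare $j^*$ with the two ends of the current interval. Move up if the answers place $j^*$ outside. Otherwise move down, using a third comparison if there are two children.

With conditional probability at least $0.97$, a step moves towards the far end of the correct chain. By Azuma's inequality, after $\lfloor t/3\rfloor$ steps the walk is on that chain with probability at least $0.99$.

The gap so found has length at most $201t$. Read its labels and apply (a). ∎

In what follows, $g_0=\lfloor rn/(v_0+1)\rfloor$. Cells of length $g_0$ give accuracy $r$, and there are at most $C/r$ of them.

#### Upper bound in Theorem 1

Use Scheme I with $g=g_0$, $h=\lfloor g_0/2\rfloor\wedge n'$ and $m=\lceil KB_\star/h\rceil$.

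Either $h=\lceil KB_\star\rceil$ and $m=1$, or $h\ge crn$. In the latter case $KB_\star/h\le CT\Psi/r\le T$, provided $C_0$ is large. So (7) holds. In both cases, $hm\le CB_\star$ and $n'm\le CB_\star/r$.

Label all the blocks and apply Lemma 4(a). The expected cost is at most $CB_\star/r$. No message depends on another, so they can be written in increasing order of the stations. ∎

#### Upper bound in Theorem 2

The *fine search* uses Scheme III on the even stations, with $m=T$, $h=\lceil Kn\Psi\rceil$ and $g=g_0$. For $C_0$ large, (7) holds and $g_0\ge2h$. The set-up and each block cost at most $CB_\star$. By Lemma 4(b), starting from an interval of length $H'$, the fine search costs at most
$$CB_\star\ln\Big(2+\frac{H'}{rn}\Big).\tag{8}$$

If $n'<\lceil KB_\star\rceil$, then $n\le CB_\star$ and so $r_\star\ge c$. It then suffices to run the fine search on the whole admissible range.

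Otherwise $n'=\lceil KB_\star\rceil$ and $B_\star=nr_\star$. We first run a *coarse search* on the odd stations. It uses Scheme II and Lemma 4(b), with
$$m=T\wedge\lceil\sqrt\ell\,\rceil,\qquad h=\lceil KB_\star/m\rceil,\qquad g=2n'\vee g_0.$$
Condition (7) holds, and at most $C\ell$ blocks are labelled. Since $B_\star\ge T\ge m$, the cost is at most
$$C(n'm+h\ell)\le CB_\star\Big(m+\frac\ell m\Big)\le CB_\star\Big(\sqrt\ell+\frac\ell T\Big).$$

The coarse search returns an interval of length $H'\le Cn(r_\star\vee r)$, on which we run the fine search. By (8), this adds at most $CB_\star(1+\ln_+(r_\star/r))$. The total probability of error is at most $2(0.01+0.03)+0.05<1/4$. ∎

#### Upper bound in Theorem 3

Use the scheme and the $N\le C/r$ blocks of the fine search on the whole admissible range. Put $q=p-1$, $\nu=\lceil N^{1/q}\rceil$ and $v=\lceil C\ln(2p)\rceil$.

At level $i=1,\dots,q$, consider the blocks whose index is a multiple of $\nu^{q-i}$. This subsequence satisfies the assumptions of Lemma 4, with $j_i^*=\lfloor j^*/\nu^{q-i}\rfloor$ in place of $j^*$.

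At level 1, minimize $F$ over the whole subsequence, which has at most $\nu$ terms, and call the result $\hat j_1$. At level $i+1$, minimize it over the interval $[(\hat j_i-v)\nu,(\hat j_i+v+1)\nu]$, restricted to valid indices. This interval contains $j_{i+1}^*$ whenever $|\hat j_i-j_i^*|\le v$.

Apply Lemma 4(a) with $v$ at the first $q-1$ levels and with $v_0$ at the last. A union bound shows that $|\hat j_q-j^*|\le v_0$ with probability at least $0.98$. At most $Cqv\nu$ blocks are labelled, each at a cost of at most $CB_\star$.

It remains to count the passes. The sets $W^\pm$ write in pass 1. The blocks of level $i$ write in pass $i$. The set $A^+$ answers them at the end of pass $i$, and $A^-$ answers at the beginning of pass $i+1$. Thus $\hat j_i$ is known before the blocks of level $i+1$ have to write, and the protocol makes $q+1=p$ passes. ∎

## 6 Appendix: information inequalities

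**Symmetric strong data processing** (Hadar et al., 2019, Theorem 5, following J. Liu, Cuff and Verdú, 2017). Let $(S,S')$ consist of i.i.d. Gaussian pairs with correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol between a party holding $S$ and a party holding $S'$, each with private randomness. Then
$$I(S;S')-I(S;S'\mid\Pi)\le\rho^2I(S,S';\Pi).\tag{A1}$$

**Entropy power inequality** (Lieb's form; see Dembo et al., 1991). For independent random vectors $\xi_1,\dots,\xi_m$ with bounded densities and finite second moments,
$$\mathcal H\Big(m^{-1/2}\sum_i\xi_i\Big)\ge\frac1m\sum_i\mathcal H(\xi_i).\tag{A2}$$

**Logarithmic Sobolev inequality** (Gross, 1975). For $\mu\sim\mathcal N(0,a^2I_D)$ and a smooth, bounded, positive function $f$,
$$E\Big[f(\mu)\ln\frac{f(\mu)}{Ef(\mu)}\Big]\le\frac{a^2}2E\frac{\|\nabla f(\mu)\|^2}{f(\mu)}.\tag{A3}$$

**Divergence and mean.** If a law $R$ on $\mathbb R^D$ has mean $g$, the variational formula for the divergence, applied to linear functions, gives
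$$\mathrm{KL}\big(R,\mathcal N(0,I_D)\big)\ge\|g\|^2/2.\tag{A4}$$
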